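# TS-RSR can have linear regret: limits of regret-to-sigma sampling in batch Bayesian Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The TS-RSR algorithm of Ren and Li fills a batch of size $m$ by repeatedly minimizing a sampled regret divided by a posterior standard deviation. Its regret bound contains a factor $\rho_m$, which measures how far that standard deviation can fall within a batch. For batch Thompson sampling, such factors can be removed by a better analysis. We show that TS-RSR does pay this one, under standard priors. For every Matérn prior with smoothness $\nu>2$ in dimension $d$, and every $m\ge d+2$, its regret is linear in the number of evaluations when the noise is zero or sufficiently small. At any fixed noise level, the exponent of $\rho_m$ cannot be lowered, even after a full batch of initialization. For the noise-free squared exponential prior on an interval, the regret on paths with an interior maximum is bounded for $m=1$ and linear for every $m\ge2$. There the simple regret converges with order $(1+\sqrt5)/2$, whatever the batch size.

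## 1. Introduction

In batch Bayesian Optimization (batch BO), an unknown function $f$ on $\mathcal X=[0,1]^d$ is maximized using evaluations that are requested $m$ at a time over $T$ rounds. Each evaluation carries independent $N(0,\tau^2)$ noise, with $\tau\ge0$. Write $x_{t,i}$ for the $i$-th query of round $t$, $x^*$ for the maximizer, and $f^*=f(x^*)$. Performance is measured by the cumulative and simple regrets

$$R_{T,m}=\sum_{t=1}^T\sum_{i=1}^m\big(f^*-f(x_{t,i})\big),\qquad S_{T,m}=\min_{t\le T,\ i\le m}\big(f^*-f(x_{t,i})\big).$$

**Assumption 1.** The function $f$ is drawn from $\mathrm{GP}(0,k)$ with $k(x,x)=1$. The kernel is either Matérn with smoothness $\nu>2$ or squared exponential, with any lengthscale $\ell$. The algorithm knows $k$ and $\tau$.

Ren and Li [1] proposed TS-RSR as a parameter-free way to avoid the redundant queries of batch Thompson sampling (TS). They bound its regret by

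$$\mathbb E[R_{T,m}]=\tilde O\big(\rho_m\sqrt{Tm\,\gamma_{Tm}}\big). \tag{1.1}$$

Their proof is for finite domains and $\tau>0$, and their Remark 1 states the extension to smooth kernels on compact sets. Here $\gamma_n$ is the maximal information gain from $n$ evaluations, and $\rho_m$ is the largest factor by which $m$ further evaluations can reduce a posterior standard deviation. The factor $\rho_m$ grows with $m$ and diverges as $\tau\to0$. In [1] it is controlled by an initialization phase, whose length for Matérn kernels is polynomial in $m$.

Batch TS needs no such factor once one batch has been observed, and its regret stays sublinear as the noise vanishes. This raises the following question:

> **Can the dependence of TS-RSR on $\rho_m$ be removed by a better analysis, or does the algorithm itself incur it?**

We show that the algorithm incurs it. Our contributions are as follows.

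First, TS-RSR has no sublinear regret bound that is uniform in the noise level. For every Matérn prior with $\nu>2$ and every $m\ge d+2$, its regret is $\Theta(Tm)$ when $\tau$ is zero or small enough. An initial design as long as the run itself does not prevent this.

Second, at any fixed noise level, (1.1) becomes false if $\rho_m$ is replaced by $\rho_m^a$ with $a<1$. This holds even after a warm start that lets batch TS attain the bound with $a=0$.

Finally, we determine the long-run behavior for the noise-free squared exponential prior on an interval, when the maximum is interior. Eventually every query of a batch after the first either repeats the first or lies far from $x^*$. The order of convergence is the golden ratio for every $m$.

The three results have one cause. Within a batch, TS-RSR updates the standard deviation but keeps drawing its target value from the old posterior. Near a smooth maximum, a few queries remove almost all local uncertainty, which puts the target out of reach there. Poor, remote points are then fewer standard deviations below the target, and the rule selects them.

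## 2. Related work

Updating only the variance within a batch, the factor $\rho_m$, and its control by maximal-variance initialization all go back to Desautels, Krause and Burdick [2]. For batch TS [3], Nava, Mutný and Krause [4] removed the initialization from the Bayesian simple regret bound. Takeno and Iwazaki [5] made the batch cost additive for variance-inflated batch TS with objectives in a reproducing kernel Hilbert space (RKHS). Without noise they obtain regret $O(m\sqrt{\log(Tm)})$ for squared exponential kernels and for Matérn kernels with $\nu>d$. Sugiura, Takeuchi and Takeno [6] give guarantees for batch rules that condition on randomly imputed observations. We know of no published lower bound for TS-RSR.

For $m=1$, TS-RSR is one-sample max-value entropy search [7], which was analyzed as PIMS in [8]. It is a probability-of-improvement rule with a random target. Jones [9] observed that such rules search too globally when the target is too ambitious. Our results show that the batch update creates this situation by itself, under a correct prior.

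Known lower bounds for specific algorithms concern other effects. They include the regret tails of sequential TS [10], a logarithmic loss in its noise-free simple regret [11], and the inconsistency of expected improvement with analytic kernels [12]. Lower bounds for few batches [13] apply to all algorithms, so they do not separate TS-RSR from TS.

We borrow three tools. Lemma 5.2 is a localized form of the determinant arguments in [14, 15]. Lemma A.2(i) is a form of Yarotsky's variance estimate [12, Theorem 2]. Appendix B uses the exchange argument of [4]. The golden ratio is also the classical limiting order of line search by polynomial interpolation [16].

## 3. Problem Setup and Preliminaries

Put $N=Tm$. Before the first round, a deterministic *initial design* of $n_0\ge0$ points is evaluated. We call this round $0$ and do not charge it to the regret. In the *maximal-variance design* used in [1, 2], each point maximizes the current posterior variance.

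Let $\mathcal F_t$ be the history after round $t$, and let $\mu_t,\sigma_t$ be the posterior mean and standard deviation. For a list $Z$ of points, let $\sigma(x\mid Z)$ be the posterior standard deviation given evaluations at $Z$ alone. This is a deterministic function that decreases as $Z$ grows. Write $\sigma_{t,i}(x)$ for its value when $Z$ consists of rounds $0,\dots,t$ and $x_{t+1,1},\dots,x_{t+1,i-1}$.

Let $\phi$ be a feature map into a Hilbert space, so that $\langle\phi(x),\phi(x')\rangle=k(x,x')$. Let $e_1,e_2,\dots$ be orthonormal vectors orthogonal to the range of $\phi$. The *observation vector* of the $j$-th point $z_j$ of $Z$ is $\phi(z_j)+\tau e_j$, and

$$\sigma(x\mid Z)=\operatorname{dist}\big(\phi(x),\ \operatorname{span}_j\{\phi(z_j)+\tau e_j\}\big). \tag{3.1}$$

We use the following known properties of sample paths under Assumption 1. Almost surely $f\in C^2(\mathcal X)$, and $\mathbb E\|f\|_{C^2}<\infty$. Almost surely $x^*$ is unique, and $f^*-f(x)\ge c(f)|x-x^*|^2$ on $\mathcal X$ for some $c(f)>0$ (see [17] and [10, Section 2]).

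Let $\mathcal I$ be the event that $x^*$ is interior. It has positive probability, because the support of the prior in $C(\mathcal X)$ contains $k(\cdot,x_c)$, where $x_c$ is the center of the cube. Fix $K\ge1$ such that

$$\mathcal A=\mathcal I\cap\big\{\|\nabla^2f(x)\|\le K\ \text{ and }\ f^*-f(x)\ge|x-x^*|^2/K\ \text{ for all }x\big\}$$

has probability $p>0$.

Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $k$ and $d$. They may also depend on $\tau$ where the noise is declared fixed.

## 4. Algorithm and statement of main results

In round $t+1$, TS-RSR draws independent posterior samples $\tilde f_{t,1},\dots,\tilde f_{t,m}$, with maxima $\tilde f^*_{t,i}$. For $i=1,\dots,m$ it selects

$$x_{t+1,i}\in\arg\min_{x\in\mathcal X}\frac{\tilde f^*_{t,i}-\mu_t(x)}{\sigma_{t,i}(x)}. \tag{4.1}$$

We call this the *plain* version. The experiments in [1] use a *resampling* version, which redraws each sample until $\tilde f^*_{t,i}>\max\mu_t$. All our results cover both versions.

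When $\tau=0$, a nonzero numerator over a zero denominator is read as $\pm\infty$. Ties, and steps at which $0/0$ occurs, may be resolved by any measurable rule based on the algorithm's information.

**Theorem 4.1 (linear regret).** *Let $k$ be Matérn with $\nu>2$. There are $c>0$ and $T_0$, depending only on $k$ and $d$, with the following property. For all $m\ge d+2$ and $T\ge T_0$, every initial design with $n_0\le Tm$, and every noise level $0\le\tau\le(Tm)^{-\nu^{T+4}}$, TS-RSR satisfies*

$$\mathbb E[R_{T,m}]\ge c\,Tm.$$

The proof is in Section 5. This is the worst possible order, since every algorithm has expected regret at most $2Tm\,\mathbb E\|f\|_\infty$. In the same setting batch TS has regret $\tilde O(m+(Tm)^{(1-\nu/d)_+})$, and $O(m+\sqrt{\log(Tm)})$ when $\nu>d$ (Proposition B.1).

The next theorem does not require small noise.

**Theorem 4.2 (fixed noise).** *Fix $\tau>0$. Let $k$ be Matérn with $\nu>2$, and suppose that $d>2\nu$ and $\kappa:=d-4-2d/\nu>0$. There are $c,\zeta>0$ such that, for all large $m$ and every initial design with $m\le n_0\le m^{1+\zeta}$, TS-RSR satisfies*

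$$\mathbb E[R_{1,m}]\ge c\,m\,(m/n_0)^{2/\kappa}.$$

As in [1, Appendix B], $\rho_m$ is now computed conditionally on the initial design.

**Corollary 4.3 (the exponent of $\rho_m$ is sharp).** *Fix $\tau>0$ and $0\le a<1$. There are a Matérn prior on $[0,1]^{10}$ and $\eta>0$ such that, after a maximal-variance design of $m$ points, TS-RSR satisfies*

$$\mathbb E[R_{1,m}]\ge m^{\eta}\,\rho_m^a\sqrt{m\gamma_m}$$

*for all large $m$. Batch TS satisfies $\mathbb E[R_{1,m}]=O(\sqrt{m\gamma_m\log m})$ on the same instance.*

Both statements are proved in Section 6. The warm start is what makes them specific to TS-RSR, because without it every algorithm loses $\Omega(m)$ in the first round. Theorem 4.2 also shows that an initialization of length $m\operatorname{polylog}m$ cannot replace the polynomial one in [1] if the subsequent regret is to be $\tilde O(\sqrt{Tm\gamma_{Tm}})$.

**Theorem 4.4 (exact behavior on an interval).** *Let $d=1$, $k(x,x')=e^{-(x-x')^2/(2\ell^2)}$ and $\tau=0$. Fix $m\ge1$ and any initial design. There is $\varepsilon=\varepsilon(m,\ell)>0$ such that the following hold almost surely on $\mathcal I$.*

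1. *For all large $t$ and all $i\ge2$, either $x_{t,i}=x_{t,1}$ or $|x_{t,i}-x^*|>\varepsilon$. The second alternative has limiting frequency $1/2$ in the plain version, and eventually always holds in the resampling version.*
2. *If $m=1$, then $\sup_TR_{T,1}<\infty$. If $m\ge2$, then $\liminf_TR_{T,m}/T>0$.*
3. *With $\varphi=(1+\sqrt5)/2$, the sequence $\varphi^{-T}\log(1/S_{T,m})$ has a finite positive limit.*

The proof is in Section 7. By part 3, reaching simple regret $\delta$ takes $(1+o(1))\log_\varphi\log(1/\delta)$ rounds for every $m$. Thus the asymptotic speed-up from $m$ workers equals one, although the limit in part 3 may depend on $m$.

**Remark 1.** These results do not contradict (1.1) or the finite-budget experiments in [1]. The noise allowed in Theorem 4.1 is polynomially small in $m$ but doubly exponentially small in $T$. For Matérn priors we make no claim about $m\le d+1$ or about $\nu\le2$, which includes the value $3/2$ used in most of those experiments.

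## 5. Proof of Theorem 4.1

**Reduction to counting.** Let $F_\varepsilon$ be the number of queries in rounds $1,\dots,T$ at distance more than $\varepsilon$ from $x^*$. By the definition of $\mathcal A$,

$$\mathbb E[R_{T,m}]\ge\frac{\varepsilon^2}{K}\,\mathbb E[F_\varepsilon1_{\mathcal A}]. \tag{5.1}$$

Call the query $x=x_{t+1,i}$ *$\theta$-informative* if

$$\sigma_{t,i}(x)\ge\theta\big(\sigma_t(x)+|x-x^*|^2\big). \tag{5.2}$$

**Proof outline of Theorem 4.1.**

1. In Section 5.1 we show that TS-RSR makes many informative queries, with $\theta$ of order $N^{-\nu/d}$. This is the only step that uses the rule (4.1).
2. In Section 5.2 we give a packing bound, which limits the informative queries at intermediate distances from $x^*$.
3. In Section 5.3 we show that all but boundedly many rounds have at most $d+1$ informative queries very close to $x^*$.
4. In Section 5.4 we verify the condition on the noise needed in step 3. Section 5.5 combines the bounds.

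The lemmas of steps 2 and 3 are deterministic, so they may be applied around the random point $x^*$.

### 5.1 Bounding the number of informative queries from below

**Lemma 5.1.** *There are $c_0,c_1\in(0,1)$, independent of $\tau$, with the following property. Suppose that $m\ge d+2$, and that $\max_x\sigma(x\mid Z)\ge\underline\sigma>0$ for every list $Z$ of at most $n_0+N$ points. Let $G_t$ be the number of $c_0\underline\sigma$-informative queries in round $t+1$. Then, for $0\le t<T$,*

$$\mathbb E\big[(G_t-d-1)_+1_{\mathcal A}\big]\ge c_1m.$$

*Proof.* In the resampling version, let $\tilde f_{t,i}$ denote the first draw for index $i$. Given $\mathcal F_t$, the functions $f,\tilde f_{t,1},\dots,\tilde f_{t,m}$ are i.i.d., and the new queries are independent of $f$.

Choose an $\mathcal F_t$-measurable quantile $q_t$ with

$$\mathbb P(f^*>q_t\mid\mathcal F_t)\le p/8\le\mathbb P(f^*\ge q_t\mid\mathcal F_t).$$

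A standard normal exceeds $1$ with probability greater than $1/8$. Hence $q_t\ge\mu_t(x)+\sigma_t(x)$ for all $x$. The event $\mathcal A_t=\mathcal A\cap\{f^*\le q_t\}$ has probability at least $7p/8$.

Call index $i$ *high* if $\tilde f^*_{t,i}\ge q_t$, and let $O_t$ count the high indices. Form $\lfloor m/(d+2)\rfloor$ disjoint blocks of $d+2$ indices. Then $(O_t-d-1)_+$ is at least the number of blocks that are entirely high. Therefore

$$\mathbb E\big[(O_t-d-1)_+1_{\mathcal A_t}\big]\ge\frac{7p}8\cdot\frac{m}{2(d+2)}\Big(\frac p8\Big)^{d+2}=:2c_1m.$$

Call index $i$ *exceptional* if $\|\tilde f_{t,i}\|_\infty+\|\mu_t\|_\infty>B$, or if $\mu_t(x)-f(x)>B\sigma_t(x)$ at $x=x_{t+1,i}$. This has probability at most $2\mathbb E\|f\|_\infty/B+e^{-B^2/2}$. Fix $B\ge1$ so that this is at most $c_1$. It remains to show that, on $\mathcal A_t$, every high index that is not exceptional gives an informative query.

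For such an index, the numerator $w(x)=\tilde f^*_{t,i}-\mu_t(x)$ satisfies $w\ge\sigma_t$. It is also strictly positive everywhere. Indeed, by Lemma A.1(iii), $\sigma_t(x)=0$ only if $\tau=0$ and $x$ has been evaluated. In that case $x\ne x^*$ almost surely (Lemma 5.4), so $\mu_t(x)=f(x)<f^*\le q_t$. Thus the first draw is accepted, and $0/0$ does not occur.

Let $x=x_{t+1,i}$. Comparing $x$ in (4.1) with a maximizer of $\sigma_{t,i}$ gives

$$w(x)/\sigma_{t,i}(x)\le B/\underline\sigma.$$

On the other hand,

$$|x-x^*|^2/K\le f^*-f(x)\le w(x)+B\sigma_t(x)\le(1+B)w(x).$$

Together with $\sigma_t\le w$, these give (5.2) with $\theta=c_0\underline\sigma$, where $1/c_0=B(1+K(1+B))$. ∎

### 5.2 Bounding the number of uncertain queries in a cube

**Lemma 5.2.** *Let $z_1,\dots,z_n$ lie in a cube of side $r\le1$. Suppose that $\sigma(z_j\mid z_1,\dots,z_{j-1})\ge s>0$ for all $j$.*

*(a) If $\tau\le r^\nu n^{-\nu/d}$, then $n\le\log(1/r)+Cr^ds^{-d/\nu}$.*

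*(b) For fixed $\tau>0$, we have $n\le Cs^{-2}\log(2n)+Cr^ds^{-2-d/\nu}$.*

*Proof.* Let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of the kernel matrix of the $z_j$. All are at most $n$. For every subspace $V$,

$$\sum_{l>\dim V}\lambda_l\le\sum_j\operatorname{dist}(\phi(z_j),V)^2.$$

Let $D$ be as in Lemma A.1(i). For $2D\le j\le n$, split the cube into $\lfloor(j/2D)^{1/d}\rfloor^d$ equal subcubes. That lemma gives a subspace of dimension at most $j/2$ that is within $Cr^\nu j^{-\nu/d}$ of every $\phi(z_l)$. Since $\sum_{l>j/2}\lambda_l\ge j\lambda_j/2$, we obtain

$$\lambda_j\le Cnr^{2\nu}j^{-1-2\nu/d}\qquad(j\ge2D). \tag{5.3}$$

Writing the determinant of the observation covariance as a product of conditional variances gives

$$(s^2+\tau^2)^n\le\prod_{j=1}^n(\lambda_j+\tau^2). \tag{5.4}$$

For (a), note that $\tau^2\le nr^{2\nu}j^{-1-2\nu/d}$ for every $j\le n$. The indices $j<2D$ satisfy (5.3) with an extra factor $Cr^{-2\nu}$. Using $n!\ge(n/e)^n$ in (5.4),

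$$s^{2n}\le r^{-4\nu D}\big(Cr^{2\nu}n^{-2\nu/d}\big)^n.$$

If $n\ge\log(1/r)$, the first factor is at most $e^{4\nu Dn}$. Then $s\le Cr^\nu n^{-\nu/d}$, which proves (a).

For (b), comparing the sum with an integral and using (5.3) gives

$$\sum_j\log(1+\lambda_j/\tau^2)\le C\log(2n)+C(nr^{2\nu})^{d/(2\nu+d)}. \tag{5.5}$$

By (5.4) and $s\le1$, the left side is at least $cns^2$. One of the two terms on the right is therefore at least $cns^2/2$. Solving for $n$ in each case proves (b). ∎

### 5.3 Bounding the number of informative queries near $x^*$

We use an elementary fact. Suppose that $v_1,\dots,v_l$ have norm at most $M$, and that each is at distance at least $\theta$ from the span of its predecessors. Then every unit vector $b\in\mathbb R^l$ satisfies

$$\Big\|\sum_jb_jv_j\Big\|\ge\frac{\theta^l}{(M\sqrt l)^{l-1}}. \tag{5.6}$$

Indeed, the singular values of $b\mapsto\sum b_jv_j$ have product at least $\theta^l$, and each is at most $M\sqrt l$.

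Put $Q=d(d+1)/2$, and let $\alpha\in(0,1)$ be as in Lemma A.1(ii).

**Lemma 5.3.** *Let $0<\theta\le1$, and put $r_0=c_2\theta^{(d+2)(Q+1)/\alpha}$ for a sufficiently small constant $c_2>0$. Suppose that every query $x$ satisfies $x\ne x^*$ and $\tau\le|x-x^*|^3$. Then at most $Q$ rounds contain $d+2$ or more $\theta$-informative queries within distance $r_0$ of $x^*$.*

*Proof.* We show that each such round measures a new linear functional of the Hessian at $x^*$.

Let $z_1,\dots,z_{d+2}$ be such queries in round $t+1$, listed in order of selection. Put $u_j=z_j-x^*$ and $w_j=\sigma_t(z_j)+|u_j|^2$. Let $v_j$ be the observation vector of $z_j$ divided by $w_j$. Let $\Pi$ be the projection onto the orthogonal complement of the observation vectors from rounds $0,\dots,t$.

By (3.1), $\|\Pi v_j\|\le(\sigma_t(z_j)+\tau)/w_j\le1$. By (5.2), each $\Pi v_j$ is at distance at least $\theta$ from the span of its predecessors.

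The $d+2$ vectors $(1,u_j)/w_j$ in $\mathbb R^{d+1}$ are linearly dependent. Choose a unit vector $b$ with $\sum_jb_j(1,u_j)/w_j=0$, and put $V=\sum_jb_jv_j$. By (5.6),

$$\|\Pi V\|\ge c\,\theta^{d+2}. \tag{5.7}$$

Now expand $\phi$ around $x^*$ using Lemma A.1(ii). The constant and linear terms cancel in $V$. Since $w_j\ge|u_j|^2$ and $\tau\le|u_j|^3$, we get

$$V=W+E,\qquad\|W\|\le C,\qquad\|E\|\le Cr_0^\alpha.$$

Here $W$ lies in the span of the second partial derivatives of $\phi$ at $x^*$. That space has dimension at most $Q$ and is the same for every round.

Suppose there are $Q+1$ such rounds, giving vectors $V_1,\dots,V_{Q+1}$ in chronological order. The projection belonging to each round annihilates all earlier $V$'s. So (5.7) and (5.6) show that every unit combination of the $V$'s has norm at least $c\,\theta^{(d+2)(Q+1)}$.

However, some unit combination cancels the $W$'s, and it has norm at most $Cr_0^\alpha$. This is a contradiction when $c_2$ is small. ∎

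### 5.4 Bounding the distance from the queries to $x^*$

**Lemma 5.4.** *For any algorithm, almost surely on $\mathcal A$, no evaluated point equals $x^*$. Suppose also that $N\ge2$ and $n_0\le N$. Then, outside an event of probability $C/N$, on $\mathcal A$ every evaluated point is farther than $N^{-2\nu^{T+1}}$ from $x^*$.*

*Proof.* Consider the first round in which a point $x$ is evaluated. Given $x$ and the earlier rounds, $\partial_1f(x)$ is a nondegenerate Gaussian by Lemma A.1(iii). It is therefore almost surely nonzero, which proves the first claim.

Put $h_t=N^{-2\nu^{t+1}}$ for $t\ge-1$, so that $h_t=h_{t-1}^\nu\le h_{t-1}/2$. Suppose that, on $\mathcal A$, some round $t\in\{0,\dots,T\}$ has a point $x$ within $h_t$ of $x^*$, and take the first such round. Then $|\partial_1f(x)|\le Kh_t$, and $x$ is at distance at least $h_{t-1}/2$ from all points of earlier rounds.

At a point with this separation, Lemma A.1(iii) gives $\partial_1f(x)$ a conditional standard deviation of at least $ch_{t-1}^{\nu-1}$. The conditional probability that $|\partial_1f(x)|\le Kh_t$ is thus at most $Ch_{t-1}\le CN^{-2}$. A union bound over at most $2N$ points finishes the proof. ∎

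### 5.5 Proof of Theorem 4.1

For any list of at most $2N$ points, some $x\in\mathcal X$ is at distance at least $cN^{-1/d}$ from all of them. By Lemma A.1(iii), Lemma 5.1 applies with $\theta=c_0\underline\sigma=cN^{-\nu/d}$. The radius in Lemma 5.3 then satisfies $r_0\ge N^{-C}$.

Let $\mathcal A'$ be $\mathcal A$ with the exceptional event of Lemma 5.4 removed. Since $\nu^{T+4}\ge6\nu^{T+1}$, the hypotheses of Lemma 5.3 hold on $\mathcal A'$. Lemma 5.1 gives

$$\mathbb E\Big[1_{\mathcal A'}\sum_{t=0}^{T-1}(G_t-d-1)_+\Big]\ge c_1N-C. \tag{5.8}$$

Fix $\varepsilon\le1/2$. Consider a shell $r/2<|x-x^*|\le r$ with $r=2^{-j}\varepsilon\ge r_0$. The informative queries in this shell, listed in order, satisfy the hypothesis of Lemma 5.2 with side $2r$ and $s=\theta r^2/4$. The noise condition of part (a) holds once $T_0$ is large, because $r\ge N^{-C}$.

The shell therefore contains at most $C\log N+CNr^{d(1-2/\nu)}$ informative queries. There are $O(\log N)$ shells, and the second terms form a convergent geometric series because $\nu>2$. Combining this with Lemma 5.3, on $\mathcal A'$ we have

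$$\sum_{t=0}^{T-1}(G_t-d-1)_+\le Qm+C\log^2N+CN\varepsilon^{d(1-2/\nu)}+F_\varepsilon.$$

Choose the constant $\varepsilon$ so that the third term is at most $c_1N/4$. Then choose $T_0$ so that $Qm+C\log^2N+C\le c_1N/4$ for all $T\ge T_0$ and all $m$. By (5.8), $\mathbb E[F_\varepsilon1_{\mathcal A}]\ge c_1N/2$, and (5.1) completes the proof. ∎

## 6. Proofs of Theorem 4.2 and Corollary 4.3

*Proof of Theorem 4.2.* Put $h=n_0^{-1/(2\nu+d)}$, so that $n_0h^d=h^{-2\nu}$. For any list of at most $2n_0$ points, averaging over centers in $\mathcal X$ gives a ball of radius $h$ that contains at most $Ch^{-2\nu}$ of them. By Lemma A.1(iii), Lemma 5.1 applies with $\theta=ch^\nu$. In particular, $\mathbb E[G_01_{\mathcal A}]\ge c_1m$.

We next bound $\sigma_0$ from below near $x^*$. On $\mathcal A$, a design point $z$ within $2h$ of $x^*$ satisfies $|\nabla f(z)|\le2Kh$. This has probability at most $Ch^d$, because $\nabla f(z)$ is a nondegenerate Gaussian vector whose law does not depend on $z$.

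By Markov's inequality, there is $\mathcal A''\subset\mathcal A$ with $\mathbb P(\mathcal A\setminus\mathcal A'')\le c_1/2$ on which at most $Ch^{-2\nu}$ design points lie within $2h$ of $x^*$. Thus $\mathbb E[G_01_{\mathcal A''}]\ge c_1m/2$. On $\mathcal A''$, Lemma A.1(iii) gives $\sigma_0(x)\ge ch^\nu$ whenever $|x-x^*|\le h$.

Put $r_1=h^{\nu/2}\le h$ and $\varepsilon=c_3(m/n_0)^{1/\kappa}$, with $c_3\le1/2$ to be chosen. Since $d>2\nu$, we can fix $\zeta>0$ so small that

$$h^{-4\nu}\log^2m=o(m)\qquad\text{and}\qquad r_1=o(\varepsilon),$$

uniformly over $m\le n_0\le m^{1+\zeta}$.

Cover the ball of radius $\varepsilon$ around $x^*$ by the ball of radius $r_1$ and $O(\log m)$ dyadic shells with outer radii in $[r_1,\varepsilon]$. On $\mathcal A''$, an informative query in a piece of outer radius $r$ has $\sigma_{0,i}(x)\ge ch^\nu r^2$. For the central ball this follows from the first term of (5.2), and for the shells from the second.

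By Lemma 5.2(b), the number of informative queries in that piece is at most

$$Ch^{-4\nu}\log m+Cr^d(h^\nu r^2)^{-2-d/\nu}=Ch^{-4\nu}\log m+Cn_0r^\kappa.$$

Summing over the pieces gives $G_0\le o(m)+Cc_3^\kappa m+F_\varepsilon$ on $\mathcal A''$. For small $c_3$ and large $m$, it follows that $\mathbb E[F_\varepsilon1_{\mathcal A}]\ge c_1m/4$. Now apply (5.1). ∎

*Proof of Corollary 4.3.* Put $\chi=d/(2\nu+d)$. Inequality (5.5) with $r=1$ holds for all lists of points, so $\gamma_m\le Cm^\chi$.

Each point of a maximal-variance design has standard deviation at least $\max\sigma_0$ when it is selected. For $n_0\ge m$, applying (5.4) to the first $m$ points gives

$$m\max_x\sigma_0^2(x)\le C\gamma_m. \tag{6.1}$$

Let $\psi$ be a feature map of any later posterior covariance. After further evaluations at $z_1,\dots,z_m$, the variance at $x$ is

$$\Big\langle\psi(x),\Big(I+\tau^{-2}\sum_j\psi(z_j)\otimes\psi(z_j)\Big)^{-1}\psi(x)\Big\rangle\ge\frac{\|\psi(x)\|^2}{1+m\tau^{-2}\max\sigma_0^2}.$$

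Hence $\rho_m^2\le Cm^\chi$, and $\rho_m^a\sqrt{m\gamma_m}\le Cm^{(1+(1+a)\chi)/2}$.

For $d=10$, every $\nu\in(10/3,5)$ satisfies the hypotheses of Theorem 4.2, which gives $\mathbb E[R_{1,m}]\ge cm$. As $\nu\uparrow5$ we have $\chi\downarrow1/2$, so we can choose $\nu$ with $(1+a)\chi<1$. This proves the lower bound. The statement about TS is Proposition B.1(b). ∎

**Remark 2.** When $d<2\nu$, the same estimates turn (1.1), for one round after this design, into $\tilde O(m^{1/2+\chi})=o(m)$. So, given (1.1), the threshold $2\nu$ in Theorem 4.2 cannot be lowered.

## 7. Proof of Theorem 4.4

Call the distinct points evaluated up to round $t$ the *nodes*. Let $n_t=O(t)$ be their number, and let $\omega_t$ be the monic polynomial with these roots. Write $\sigma_t^{[j]}(x)$ for the posterior standard deviation of $f^{(j)}(x)$.

We argue almost surely on $\mathcal I$, where $f''(x^*)<0$. In this section, constants may depend on $m$ and on the realization. The exception is $C_0=C_0(\ell)$ from Lemma A.2.

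### 7.1 Events that hold in all late rounds

By Lemma A.2(ii), $\sigma_t^{[1]}$ is positive at the nodes. So almost surely no node is a critical point of $f$ or of a posterior draw.

In the plain version, if $\tilde f_{t,1}$ has an interior maximizer, the ratio (4.1) is therefore $+\infty$ at all nodes, and $x_{t+1,1}$ is new. This happens with conditional probability $\mathbb P(\mathcal I\mid\mathcal F_t)$, which has a positive limit almost surely on $\mathcal I$. The martingale strong law gives $\liminf n_t/t>0$. In the resampling version, $x_{t+1,1}$ is always new.

Lemma A.2(iii), Markov's inequality and the Borel–Cantelli lemma now give $\mu_t\to f$ in $C^2$. Hence $\mu_t$ eventually has a unique interior maximizer $\hat x_t$.

In such rounds, resampling accepts a draw with probability at least $1/2$. If $\hat x_t$ is not a node, this follows from symmetry of the draw at $\hat x_t$. If it is a node, the draw almost surely has nonzero derivative there. Thus resampling at most doubles the probability of any event concerning one draw. From now on $\tilde f_{t,i}$ denotes the accepted draw.

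For all large $t$, the following hold for every $g\in\{f,\tilde f_{t,1},\dots,\tilde f_{t,m}\}$, with $\Delta=g-\mu_t$ and $\eta_t=e^{-ct\log t}$:

- **(E1)** $\|\Delta\|_{C^2}\le\eta_t$, and $\sigma_t,\sigma_t^{[2]}\le\eta_t$ on $\mathcal X$.
- **(E2)** $|\Delta|\le C^t\sigma_t$ on $\mathcal X$.
- **(E3)** $|\Delta'(\hat x_t)|\le t\,\sigma_t^{[1]}(\hat x_t)$ and $|\Delta(\hat x_t)|\ge t^{-2}\sigma_t(\hat x_t)$.
- **(E4)** $|f'(y)|\ge t^{-3}\sigma_t^{[1]}(y)$ at every root $y$ of $\omega_{t+1}\omega_{t+1}'$.

For (E1) and (E2), use Lemma A.2 and Markov's inequality with a factor $t^2$. For (E3) and (E4), use Gaussian tail and density bounds. The $O(t)$ roots in (E4) lie in $[0,1]$ and are independent of $f$ given $\mathcal F_t$. Each of these applications fails with probability $O(t^{-2})$, so Borel–Cantelli applies.

By (E1) and $f''(x^*)<0$, there is a constant $H$ with the following property. For large $t$, each $g\in\{f,\mu_t,\tilde f_{t,i}\}$ has a unique interior maximizer $y$, which tends to $x^*$, and

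$$H^{-1}(x-y)^2\le g(y)-g(x)\le H(x-y)^2,\qquad H^{-1}|x-y|\le|g'(x)|\le H|x-y|. \tag{7.1}$$

The lower bound on $|g'|$ holds on a fixed neighborhood of $x^*$, and the other three bounds hold on $\mathcal X$. In particular, the first query of every late round is new.

### 7.2 Locating the first query of a batch

Write $A_t\lesssim B_t$ if $A_t\le e^{Ct\log t}B_t$ for all large $t$, and $A_t\asymp B_t$ if this holds in both directions. Call $A_t$ *negligible* if $\log(1/A_t)$ grows faster than every power of $t$. This property is unaffected by the factors hidden in $\lesssim$.

Let $a_t>0$ be the distance from $x^*$ to the nearest node, and put

$$u_t=\sigma_t^{[1]}(x^*),\qquad P_t=|\omega_t(x^*)|/a_t,\qquad L_t=-\log|x_{t,1}-x^*|.$$

Thus $P_t$ is the product of the distances from $x^*$ to all nodes except the nearest.

**Lemma 7.1.** *We have $e^{-L_{t+1}}\asymp a_{t+1}\asymp u_t\asymp P_t$ and $|\hat x_t-x^*|\lesssim u_t$. The sequences $a_t$, $u_t$ and $u_t/a_t$ are negligible.*

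*Proof.* By (E1),

$$|\sigma_t^{[1]}(x)-u_t|\le\eta_t|x-x^*|. \tag{7.2}$$

By (7.1) and (E3), $|\hat x_t-x^*|\le Ht\,\sigma_t^{[1]}(\hat x_t)$. With (7.2), this gives $|\hat x_t-x^*|\le2Ht\,u_t$.

Let $x=x_{t+1,1}$, and let $\Psi$ be its ratio in (4.1). Comparing $x$ with the maximizer of $\tilde f_{t,1}$ and using (E2) gives $\Psi\le C^t$. The inequality $\tilde f^*_{t,1}\ge\tilde f_{t,1}(x)$ and (E2) give $\Psi\ge-C^t$. By (E1), $\mu_t(x)\to f^*$, so $x\to x^*$.

Since $x$ is interior and is not a node, the first-order condition gives

$$|\mu_t'(x)|=|\Psi\sigma_t'(x)|\le C^t\sigma_t^{[1]}(x).$$

Apply (7.1) and (7.2), and use $C^t\eta_t\to0$. After enlarging $C$, we obtain

$$|x_{t+1,1}-x^*|\le C^tu_t. \tag{7.3}$$

In the other direction, (E4), (7.1) and (7.2) give

$$|y-x^*|\ge t^{-4}u_t\quad\text{for every root $y$ of }\omega_{t+1}\omega_{t+1}'. \tag{7.4}$$

Thus $e^{-L_{t+1}}\asymp a_{t+1}\asymp u_t$.

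Next, $|\omega_t(x^*)|+|\omega_t'(x^*)|\le(n_t+1)P_t$. Lemma A.2(ii) therefore gives $u_t\le e^{-ct\log t}P_t$. By (7.3), $e^{-L_{t+1}}\le P_t$ for large $t$.

For the reverse bound, (7.4) shows that $\omega_t'/\omega_t$ has no root within distance $b_t$ of $x^*$, for some $b_t\le a_t/2$ with $b_t\gtrsim a_t$. On that interval its derivative is $-\sum_z(x-z)^{-2}\le-(2a_t)^{-2}$, where $z$ ranges over the nodes. Hence

$$|\omega_t'(x^*)/\omega_t(x^*)|\ge b_t/(4a_t^2).$$

So $|\omega_t'(x^*)|\gtrsim P_t$, and Lemma A.2(ii) gives $u_t\gtrsim P_t$.

The first queries of late rounds are distinct, and all distances are at most one. So, for some $t_0$,

$$L_{t+1}\ge\log(1/P_t)\ge\sum_{s=t_0}^tL_s-\max_{t_0\le s\le t}L_s.$$

Since $L_s\to\infty$, induction on $j$ gives $L_t=\Omega(t^j)$ for every $j$. Thus $a_t$ and $u_t$ are negligible.

Finally, $P_{t+1}\le P_t\max(a_t,e^{-L_{t+1}})$. Hence $u_t/a_t\asymp P_t/P_{t-1}$ is negligible. ∎

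### 7.3 Locating the remaining queries

Put $s_t=\sigma_t(\hat x_t)$. Eventually $|\hat x_t-x^*|\le a_t/2$, so Lemma A.2(i) gives

$$s_t\asymp|\omega_t(x^*)|\asymp a_tu_t.$$

Thus $s_t$ and $u_t^2/s_t$ are negligible.

Let $\delta_i=\tilde f^*_{t,i}-\mu_t(\hat x_t)$ and $\Delta_i=\tilde f_{t,i}-\mu_t$. By (7.1), (7.2) and (E3),

$$0\le\delta_i-\Delta_i(\hat x_t)\le H^3\Delta_i'(\hat x_t)^2\lesssim u_t^2,\qquad|\Delta_i(\hat x_t)|\ge t^{-2}s_t.$$

Hence $|\delta_i|\gtrsim s_t$, and $\delta_i$ has the sign of $\Delta_i(\hat x_t)$.

Fix $\varepsilon>0$ with $\sqrt{2\varepsilon}<(4C_0^2)^{-2m}$. For large $t$, the numerator $w(x)=\delta_i+\mu_t(\hat x_t)-\mu_t(x)$ is positive at all old nodes and wherever $|x-x^*|>\varepsilon$. At $x_{t+1,1}$ it has the sign of $\delta_i$, because $\mu_t(\hat x_t)-\mu_t(x_{t+1,1})\lesssim u_t^2$.

We now prove the dichotomy in part 1 by induction on $i\ge2$. By the induction hypothesis, $w$ is nonzero at every zero of $\sigma_{t,i}$.

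*Suppose $\delta_i<0$.* The ratio equals $-\infty$ at $x_{t+1,1}$ and nowhere else, so that query is repeated.

*Suppose $\delta_i>0$.* Let $\omega$ be the monic polynomial whose roots are the old nodes and the distinct points already chosen in this batch. Its degree $n$ is at most $2mt$ for large $t$.

By Chebyshev's bound for monic polynomials, $\max_{[0,1]}|\omega|\ge4^{-n}$. Also $w$ is bounded uniformly in $t$. Comparing the selected point $x$ with a maximizer of $|\omega|$, Lemma A.2(i) gives

$$|\omega(x)|/w(x)\ge c\,(4C_0^2)^{-2mt}. \tag{7.5}$$

We show that (7.5) fails whenever $y=|x-x^*|\le\varepsilon$. Since $(\hat x_t-x^*)^2/\delta_i\to0$, (7.1) gives $w(x)\ge\delta_i/2+y^2/(2H)$.

- If $y\le a_t$, then $|\omega(x)|\le|x-x_{t+1,1}|\,2^{n_t}|\omega_t(x^*)|\lesssim(y+u_t)s_t$. Since $w(x)\gtrsim s_t+y^2$, we get $|\omega(x)|/w(x)\lesssim\sqrt{s_t}+u_t$, which is negligible.
- If $a_t\le y\le\varepsilon$, then $x_{t+1,1}$ and the old node nearest to $x^*$ are both within $2y$ of $x$. At least $t/2$ other nodes, namely first queries of earlier rounds, are within $2\varepsilon$ of $x$. Hence $|\omega(x)|/w(x)\le8H(2\varepsilon)^{t/2}$.

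Both bounds contradict (7.5) for large $t$. So the selected point is farther than $\varepsilon$ from $x^*$.

### 7.4 Proof of Theorem 4.4

In the plain version, the signs of $\Delta_i(\hat x_t)$ are independent and fair given $\mathcal F_t$ whenever $s_t>0$. The martingale strong law gives the frequency $1/2$. In the resampling version, every $\delta_i$ is positive. This proves part 1.

The first queries have summable regret by Lemma 7.1 and (7.1). Each query farther than $\varepsilon$ from $x^*$ costs at least $\varepsilon^2/H$. This proves part 2.

By part 1, $-\log|\omega_t(x^*)|=\sum_{s=t_0}^tL_s+O(t)$ for a sufficiently large $t_0$. Lemma 7.1 then gives $L_{t+1}=\sum_{s=t_0}^{t-1}L_s+O(t\log t)$. Subtracting consecutive instances,

$$L_{t+1}=L_t+L_{t-1}+O(t\log t).$$

Put $Y_t=L_t+L_{t-1}/\varphi$ and $W_t=L_t-\varphi L_{t-1}$. Then

$$Y_{t+1}=\varphi Y_t+O(t\log t),\qquad W_{t+1}=-W_t/\varphi+O(t\log t).$$

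Hence $Y_t=A\varphi^t+O(t\log t)$ for some finite $A$, and $W_t=O(t\log t)$. We have $A>0$, because $L_t$ grows faster than every power of $t$.

So $\varphi^{-t}L_t$ has a finite positive limit. By (7.1) and Lemma 7.1, $S_{T,m}\asymp a_T^2\asymp e^{-2L_T}$, which proves part 3. ∎

## 8. Conclusion

The factor $\rho_m$ in the bound of Ren and Li describes a real cost of their batch rule. Its exponent cannot be lowered after a warm start, and without noise the rule has linear regret under standard smooth priors. Any guarantee that is uniform in the noise therefore requires a change to the algorithm. One candidate is to update the target within the batch, as in [6]. The Matérn cases $\nu\le2$ and $2\le m\le d+1$ are not settled here.

## Appendix A. Useful results for Theorems 4.1, 4.2 and 4.4

We use the following lower bound. Let $g=\langle G,\phi(\cdot)\rangle$ be an RKHS function with $\|G\|=\|g\|_k$. The vector $G-\tau^{-1}\sum_jg(z_j)e_j$ is orthogonal to all observation vectors of $Z$. By (3.1),

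$$\sigma^2(x\mid Z)\ge\frac{g(x)^2}{\|g\|_k^2+\tau^{-2}\sum_jg(z_j)^2}. \tag{A.1}$$

If $g$ vanishes on $Z$, the sums are omitted and $\tau=0$ is allowed. The same bound holds for the posterior variance of $\partial_1f(x)$, with $(\partial_1g(x))^2$ in the numerator.

**Lemma A.1.** *Let $k$ be Matérn with $\nu>2$. Fix $0<\alpha<\min(1,\nu-2)$, and let $0<h\le1$.*

*(i) There is a constant $D$ such that, on any cube of side $h$, all vectors $\phi(x)$ lie within $Ch^\nu$ of one subspace of dimension at most $D$.*

*(ii) The map $\phi$ has bounded second derivatives, and*

$$\big\|\phi(x+u)-\phi(x)-\nabla\phi(x)[u]-\tfrac12\nabla^2\phi(x)[u,u]\big\|\le C|u|^{2+\alpha}.$$

*(iii) If the open ball of radius $h$ around $x$ contains $J$ points of $Z$, then $\sigma^2(x\mid Z)\ge c/(h^{-2\nu}+J/\tau^2)$, where $J/\tau^2=0$ if $J=0$. The posterior variance of $\partial_1f(x)$ is at least $h^{-2}$ times this bound.*

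*Proof.* The spectral density $S(\xi)$ is within constant factors of $(1+|\xi|)^{-2\nu-d}$. Take $\phi(x)=e^{i\xi\cdot x}$ in $L^2(S)$, viewed as a real Hilbert space.

For (i), replace $e^{i\xi\cdot x}$ by its Taylor polynomial in $x$ of degree $\lfloor\nu\rfloor$ at the center of the cube when $|\xi|\le1/h$, and by zero otherwise. The coefficients span a space of bounded dimension. The squared error is at most

$$C\int\min(1,h|\xi|)^{2\lfloor\nu\rfloor+2}|\xi|^{-2\nu-d}\,d\xi\le Ch^{2\nu}.$$

For (ii), use $|e^{iy}-1-iy+y^2/2|\le|y|^{2+\alpha}$ and $\int|\xi|^{4+2\alpha}S(\xi)\,d\xi<\infty$.

For (iii), fix a smooth $\psi$ supported in the open unit ball, with $\psi(0)=\partial_1\psi(0)=1$. The RKHS norm is equivalent to the $H^{\nu+d/2}$ norm, so $g=\psi((\cdot-x)/h)$ has $\|g\|_k\le Ch^{-\nu}$. Now apply (A.1). ∎

**Lemma A.2.** *In the setting of Theorem 4.4, condition on $n\ge1$ distinct nodes, with monic node polynomial $\omega$. Let $\Delta$ be $f$ minus its posterior mean, and put $v_n=(n!)^{-1/2}$. There is $C_0=C_0(\ell)\ge1$ such that, on $[0,1]$:*

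*(i) $C_0^{-n}v_n|\omega|\le\sigma\le C_0^nv_n|\omega|$.*

*(ii) $C_0^{-n}v_n|\omega'|\le\sigma^{[1]}\le C_0^nv_n(|\omega|+|\omega'|)$.*

*(iii) Each of $\mathbb E\|\Delta/\omega\|_\infty$, $\mathbb E\|\Delta\|_{C^2}$ and $\sigma^{[2]}$ is at most $C_0^nv_n$.*

*Proof.* Since $\Delta$ vanishes at the nodes, $\Delta=\omega G$, where $G(x)$ is the divided difference of $\Delta$ at the nodes and $x$. The mean value theorem for divided differences gives $\|G^{(j)}\|_\infty\le\|\Delta^{(n+j)}\|_\infty/n!$.

Conditioning reduces variance, so

$$\operatorname{Var}\Delta^{(l)}(x)\le(2l-1)!!\,\ell^{-2l}\le(2/\ell^2)^l\,l!.$$

Using $\|g\|_\infty\le\int_0^1(|g|+|g'|)$, we obtain $\mathbb E\|G\|_{C^2}\le C^nv_n$. All upper bounds now follow from the product rule, the estimates $|\omega^{(j)}|\le n^j$, and the identity $\operatorname{sd}(Y)=\sqrt{\pi/2}\,\mathbb E|Y|$ for centered Gaussian $Y$.

For the lower bounds, fix $x$ and put $g(y)=\omega(y)e^{-(y-x)^2/(2\ell^2)}$. This function vanishes at the nodes, and $g(x)=\omega(x)$ and $g'(x)=\omega'(x)$. Write $\omega(y)=\sum_jb_j(y-x)^j$, so that $\sum_j|b_j|\le2^n$.

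The functions $(y-x)^je^{-(y-x)^2/(2\ell^2)}/(\ell^j\sqrt{j!})$ are orthonormal in the RKHS. Hence $\|g\|_k^2=\sum_jj!\,\ell^{2j}b_j^2\le C^nn!$. Apply (A.1). ∎

## Appendix B. The comparison bound for batch Thompson sampling

Batch TS queries $x_{t+1,i}=\arg\max\tilde f_{t,i}$. The following application of the argument in [4] is included only to make the comparison self-contained.

**Proposition B.1.** *Let $k$ be Matérn with $\nu>2$. Batch TS satisfies the following bounds.*

*(a) If $\tau\le N^{-\nu/d}$, then $\mathbb E[R_{T,m}]\le Cm+C\sqrt{\log(2N)}\sum_{j\le N}j^{-\nu/d}$.*

*(b) For fixed $\tau>0$, after a maximal-variance design with $n_0\ge m$, we have $\mathbb E[R_{1,m}]\le C\sqrt{m\gamma_m\log(2m)}$.*

*Proof.* Given $\mathcal F_t$, the query $x_{t+1,i}$ has the law of $x^*$ and is independent of $f$. Its expected regret is therefore $\mathbb E[(f-\mu_t)(x^*)]$.

By (3.1), $\sigma_t$ is $C$-Lipschitz. The Lipschitz constant of $f-\mu_t$ has expectation at most $2\mathbb E\|\nabla f\|_\infty$. Rounding $x^*$ to a grid of mesh $1/N$ and summing Gaussian tails over the grid gives

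$$\mathbb E[(f-\mu_t)(x^*)]\le C\sqrt{\log(2N)}\,\big(\mathbb E\sigma_t(x^*)+1/N\big).$$

Together with (6.1), this proves (b).

For (a), the first round costs at most $Cm$. For $t\ge1$, the points $x^*$ and $x_{t,i}$ have the same law given $\mathcal F_{t-1}$ and $x_{t,1},\dots,x_{t,i-1}$. Hence

$$\mathbb E\sigma_t(x^*)\le\mathbb E\sigma_{t-1,i}(x^*)=\mathbb E\sigma_{t-1,i}(x_{t,i}).$$

Apply Lemma 5.2(a) with $r=1$ to the queries with the $j$ largest values of $\sigma_{t-1,i}(x_{t,i})$. It shows that the $j$-th largest value is at most $Cj^{-\nu/d}$. Summing over $j$ proves (a). ∎
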